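# Near-Optimal Complexity of Large-Scale Non-convex Constrained Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained distributionally robust optimization (DRO) trains a model against the worst distribution in a divergence ball around the data. For smooth non-convex losses and the Cressie–Read divergence with conjugate index $k_*\ge2$, Zhang et al. (2024) find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3k_*-5})$ loss and gradient evaluations. Under the same assumptions and criterion, we reduce this to $\tilde{\mathcal O}(\epsilon^{-\max\{k_*+1,\,(k_*+5)/2\}})$, independently of the dataset size and the dimension. We also prove that every randomized algorithm needs $\tilde\Omega(\epsilon^{-\max\{k_*+1,\,7/2\}})$ evaluations. The complexity is therefore $\tilde\Theta(\epsilon^{-7/2})$ for the $\chi^2$-divergence, where the earlier bound was $\mathcal O(\epsilon^{-11})$, and $\tilde\Theta(\epsilon^{-k_*-1})$ for every $k_*\ge3$. For the smoothed conditional value at risk (CVaR), we improve $\mathcal O(\epsilon^{-9})$ to $\tilde{\mathcal O}(\epsilon^{-7/2})$.

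## 1 Introduction

A model fitted to a training distribution $P_0$ can perform poorly when the test distribution differs from it. DRO protects against such a shift by solving

$$\inf_x\Psi(x),\qquad \Psi(x):=\sup_{Q:\,D(Q\|P_0)\le\rho}\mathbb E_{S\sim Q}[\ell(x;S)],\tag{1}$$

where $\ell$ is the loss, $D$ is a divergence and $\rho>0$ is the robustness level. In modern applications the loss is non-convex and the dataset is too large to process at every step.

Zhang et al. (2024) gave an algorithm for this setting, with $D$ in the Cressie–Read family, whose cost does not depend on the dataset size. To our knowledge, theirs is the best published bound for the problem. We improve it for every divergence they cover and give lower bounds. The table lists the exponents of $1/\epsilon$, ignoring logarithms.

| Divergence | Zhang et al. (2024) | Our upper bound | Our lower bound |
|---|---|---|---|
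| $\chi^2$ ($k_*=2$) | $11$ | $7/2$ | $7/2$ |
| $2<k_*<3$ | $3k_*+5$ | $(k_*+5)/2$ | $\max\{7/2,\,k_*+1\}$ |
| $k_*\ge3$ | $3k_*+5$ | $k_*+1$ | $k_*+1$ |
| Smoothed CVaR | $9$ | $7/2$ | not studied |

### Challenges and Contributions

- The dual multiplier can be of order $\epsilon$, which makes global smoothness and variance bounds very large. We freeze the dual variables during each phase of descent. Descent then preserves a moment bound on the sample weights, and the smoothness constant along the path is only $\mathcal O(1/\epsilon)$.
- The weights are sensitive to $x$, which limits the gain from variance reduction. We show that along a descent path of length $r$ they move by only $\mathcal O(\sqrt r+r/\sqrt\epsilon)$ in a Hellinger-type distance. Lipschitz continuity alone gives $\mathcal O(r/\epsilon)$.
- The weights are heavy-tailed when $k_*>2$. We bound the second moment of a gradient increment linearly in $r$. A binary-tree estimator turns this bound into equal cost at all scales.
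- A lower bound must use bounded, individually smooth losses, and must handle every nearly optimal dual variable. We give two such constructions. They allow sample reuse and queries of arbitrary norm.

### Related Work

**Constrained DRO.** Duchi and Namkoong (2021) derived the Cressie–Read dual and the $n^{-1/k_*}$ rate for estimating the robust risk; see also Li (2026). Our Lemma 1 is a version of that rate. Levy et al. (2020) developed large-scale methods for convex losses. Qi et al. (2023) treated non-convex KL-constrained DRO, with constants exponential in the inverse of a lower bound on the multiplier. We take the device of bounding the multiplier from below from the last two papers and Zhang et al. (2024).

**Penalized DRO.** For a fixed multiplier and a divergence with smooth conjugate, Jin et al. (2021) obtained $\mathcal O(\epsilon^{-4})$ and Zhang et al. (2025) obtained $\mathcal O(\epsilon^{-3})$. These results do not cover (1). Here the multiplier may vanish, and the conjugate is not globally smooth when $k_*>2$.

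**Variance Reduction.** We use the tree form (Asi et al. 2021; Arora et al. 2023) of SPIDER (Fang et al. 2018), together with the median of means (Nemirovski and Yudin 1983). Bounding gradient differences by a Bregman divergence is classical for convex losses (Johnson and Zhang 2013), and Lan and Yang (2019) exploit weak convexity in finite sums. Our new ingredient is the pathwise variance bound of Lemma 4.

**Lower Bounds.** We follow the chain method of Carmon et al. (2020) and Arjevani et al. (2023). Samples of mass $\epsilon^{k_*}$ appear in the estimation lower bound of Duchi and Namkoong (2021). Peng, Tang and Jia (2026) hide a weak signal across many components to handle individually smooth finite sums. In our second construction the signal is a covariance, which the robust objective converts into a gradient.

## 2 Preliminaries and Problem Model

### Notations

Fix $k\in(1,2]$ and write $p=k_*=k/(k-1)\ge2$. Unless stated otherwise, $\mathbb E$ is over $S\sim P_0$ and $\|\cdot\|_p$ is the $L^p(P_0)$ norm. The positive constants $c,C$ depend only on $k,\rho,B,G,L$ and may change between lines. An *oracle call* returns $\ell(x;s)$ and $\nabla\ell(x;s)$ for one pair $(x,s)$. Throughout, $\epsilon\in(0,1]$.

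### Assumptions

As in Zhang et al. (2024), for every sample $s$:

- $0\le\ell(x;s)\le B$ for all $x\in\mathbb R^d$;
- $\ell(\cdot;s)$ is $G$-Lipschitz and $L$-smooth.

### DRO Objective and Its Dual Form

The divergence is $D(Q\|P_0)=\mathbb E\,\varphi_k(dQ/dP_0)$, where $\varphi_k(t)=\frac{t^k-kt+k-1}{k(k-1)}$. Let $\omega=(1+k(k-1)\rho)^{1/k}>1$. For $z=(\lambda,\eta)$ with $\lambda>0$, define

$$u=\frac{(\ell(x;s)-\eta)_+}{\lambda},\qquad f(x;z;s)=\frac\lambda p u^p+\frac{\omega^k}{k}\lambda+\eta,\qquad F(x;z)=\mathbb Ef(x;z;S).$$

This is the objective of Zhang et al. (2024), with their multiplier divided by $k-1$. Its sample gradient is $\nabla_xf=u^{p-1}\nabla\ell$, so we call $u^{p-1}$ the *weight* of a sample. With $W(\eta)=\|(\ell(x;S)-\eta)_+\|_p$, duality (Duchi and Namkoong 2021) gives

$$\Psi(x)=\inf_zF(x;z)=\inf_\eta\{\eta+\omega W(\eta)\}.\tag{2}$$

Following Zhang et al. (2024), we call $(x,z)$ *$\epsilon$-stationary* if

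$$\|\nabla_xF(x;z)\|\le\epsilon\quad\text{and}\quad \operatorname{gap}(x;z):=F(x;z)-\Psi(x)\le\epsilon.\tag{3}$$

All our results concern (3). We make no claim about other criteria, such as a small gradient of the Moreau envelope of $\Psi$.

## 3 Analysis of Constrained DRO

### Approximating the Dual Variables

Let $\lambda_0=k\epsilon/(4\omega^k)$ and $\Psi_0(x)=\inf_{\lambda\ge\lambda_0,\,\eta}F(x;\lambda,\eta)$. Raising a smaller $\lambda$ to $\lambda_0$ does not increase the first term of $f$, and adds at most $\epsilon/4$ to the second. Hence

$$0\le\Psi\le\Psi_0\le\Psi+\epsilon/4.\tag{4}$$

For fixed $x$, one batch suffices to optimize $z$.

**Lemma 1.** *Let $\delta,\beta\in(0,1)$. There is a procedure $\mathrm{DUAL}(x)$ that makes at most $C\delta^{-p}\log\frac2{\delta\beta}$ oracle calls and returns $z\in[\lambda_0,C]\times[-C,B]$ and a number $\hat\Psi$. With probability at least $1-\beta$,*

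$$F(x;z)\le\hat\Psi\le\Psi_0(x)+\delta,\qquad \mathbb Eu^p\le\omega^k.$$

Criterion (3) can hold for a trivial reason. If the loss does not depend on $s$, then $z=(\lambda_0,\ell(x))$ satisfies (3) at every $x$, because all weights vanish. The next lemma lets us exclude such outputs.

**Lemma 2.** *Suppose $\mathbb Eu^p\le M$ and $F(x;z)-\inf_{\eta'}F(x;\lambda,\eta')\le\theta^2\lambda$ with $\theta\in(0,1]$. Then $|\mathbb Eu^{p-1}-1|\le C_M\theta$, where $C_M$ depends only on $M$ and $p$.*

### Smoothness and Stability of the Weights

Fix $z$ with $\lambda\ge\lambda_0$. Write $H=F(\cdot;z)$, and let $u_x$ be the value of $u$ at $x$. The set $\{x:\mathbb Eu_x^p\le\omega^k\}$ is a sublevel set of $H$, so a descent method never leaves it.

**Lemma 3.** *Suppose $\mathbb Eu_x^p\le\omega^k$.*

*(a) If $\|y-x\|\le\lambda_0$, then $\|\nabla H(y)-\nabla H(x)\|\le L_0\|y-x\|$, where $L_0=C/\lambda_0\ge1/\lambda_0$.*

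*(b) For every $y$,*

$$c\lambda\,\mathbb E\big(u_y^{p/2}-u_x^{p/2}\big)^2\le H(y)-H(x)-\langle\nabla H(x),y-x\rangle+\frac{\omega L}2\|y-x\|^2.$$

The right side of (b) involves $L$, which is much smaller than $L_0$. This is why the weights change slowly during descent.

## 4 Variance-Reduced Algorithm

Fix a failure probability $\beta\in(0,1)$. For a small constant $c\le1/4$, set

$$\nu=\max\Big\{\frac{p-1}2,\,p-2\Big\},\quad\Lambda=\log\frac{2}{\epsilon\beta},\quad\delta=c\lambda_0,\quad\alpha=\frac{\epsilon^2}{32L_0},\quad T=\Big\lceil\frac{4\delta}\alpha\Big\rceil.$$

Thus $\delta\le\epsilon/8$, $\alpha=\Theta(\epsilon^3)$ and $T=\Theta(\epsilon^{-2})$. Let $m_0=T$. For $t\ge1$, let $m_t$ be the largest power of two dividing $t$.

For a vector function $g$ of the sample, the median of means $\mathrm{MoM}_t[g]$ is computed as follows. Draw $\lceil C\Lambda\rceil$ groups of $\lceil C\Lambda^2m_t\epsilon^{-\nu}\rceil$ fresh samples each, and average $g$ within each group. Among the balls centered at a group mean that contain more than half of the group means, take a smallest one and return its center.

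**Algorithm 1.** *Input:* a point $x$. Set $(z,\hat\Psi)=\mathrm{DUAL}(x)$. Repeat the following phase at most $\lceil(B+1)/\delta\rceil$ times.

1. Set $x_0=x$. For $t=0,\dots,T-1$:
   - If $t=0$, set $v_0=\mathrm{MoM}_0[\nabla_xf(x_0;z;\cdot)]$. Otherwise set
   $$v_t=v_{t-m_t}+\mathrm{MoM}_t\big[\nabla_xf(x_t;z;\cdot)-\nabla_xf(x_{t-m_t};z;\cdot)\big].$$
   - If $\|v_t\|\le\epsilon/4$, leave this loop. Otherwise set $x_{t+1}=x_t-\alpha v_t/\|v_t\|^2$.
2. Let $x'$ be the last iterate, and set $(z',\hat\Psi')=\mathrm{DUAL}(x')$.
3. If $\hat\Psi'>\hat\Psi-\delta$, **output** $(x',z)$ and stop. Otherwise set $(x,z,\hat\Psi)=(x',z',\hat\Psi')$.

If no phase produces an output, return $(x,z)$. Each call to DUAL uses accuracy $\delta$ and failure probability $c\beta\epsilon^3$.

**Theorem 1.** *Algorithm 1 makes at most*

$$C\,\epsilon^{-\max\{k_*+1,\ (k_*+5)/2\}}\log^4\frac2{\epsilon\beta}$$

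*oracle calls. With probability at least $1-\beta$, its output satisfies*

$$\|\nabla_xF(x;z)\|\le\frac\epsilon2,\qquad\operatorname{gap}(x;z)\le\frac\epsilon2,\qquad|\mathbb Eu^{p-1}-1|\le\frac12.$$

*For $\beta=c\epsilon^{k_*}$, the expectations of $\|\nabla_xF(x;z)\|$ and $\operatorname{gap}(x;z)$ over the run are both at most $\epsilon$.*

The last statement is the conclusion of Theorem 1 of Zhang et al. (2024). The third inequality is an additional guarantee: the normalized weights define a distribution $Q$ with $\|\mathbb E_Q\nabla\ell(x;S)\|\le\epsilon$. The arithmetic cost is $\tilde{\mathcal O}(d)$ per oracle call.

The batch sizes come from the following lemma.

**Lemma 4.** *Consider a phase with $\mathbb Eu_{x_0}^p\le\omega^k$ that reaches $x_b$. Suppose $\|v_t-\nabla H(x_t)\|\le\epsilon/16$ for all $t<b$. Then each of these steps decreases $H$ by an amount in $[\alpha/2,3\alpha/2]$. Moreover, for $0\le a<b$,*

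$$\mathbb E\|\nabla_xf(x_b;z;S)-\nabla_xf(x_a;z;S)\|^2\le C(b-a)\epsilon^{2-\nu},$$

*and $\mathbb E\|\nabla_xf(x_0;z;S)\|^2\le CT\epsilon^{2-\nu}$.*

### Proof Sketch of Theorem 1

Each $v_t$ is a sum of logarithmically many estimates. By Lemma 4, an increment spanning $m$ steps needs $\tilde{\mathcal O}(m\epsilon^{-\nu})$ samples. A phase has at most $T/m$ such increments for each power of two $m$, so it costs $\tilde{\mathcal O}(\epsilon^{-2-\nu})$.

Every phase except the last lowers $\hat\Psi$ by $\delta$, so there are $\mathcal O(1/\epsilon)$ phases. In the last phase, the lack of progress shows both that the gradient test was passed and that the frozen $z$ is still nearly optimal. Appendix C gives the full proof.

## 5 Lower Bound

Let $P_0$ be uniform on $s_1,\dots,s_N$. An algorithm may now query any pairs $(x,s_i)$, adaptively and at random, with unlimited memory and computation.

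**Theorem 2.** *Fix $k\in(1,2]$ and $\rho,B,G,L>0$. For every sufficiently small $\epsilon$, there are $N,d\le\epsilon^{-C}$ and a distribution over losses satisfying the assumptions, with the following property. Any algorithm that makes at most*

$$\epsilon^{-\max\{k_*+1,\ 7/2\}}\big/\log^C(1/\epsilon)$$

*oracle calls outputs an $\epsilon$-stationary pair with probability at most $1/4$.*

By Markov's inequality, the bound also applies to algorithms that achieve (3) in expectation with accuracy $\epsilon/4$.

Appendix D proves the theorem with two chains whose stages must be completed in order. The first has about $1/\epsilon$ stages, and each requires finding a sample of mass about $\epsilon^{k_*}$. The second has about $\epsilon^{-3/2}$ stages, and each requires learning a hidden direction from about $\epsilon^{-2}$ noisy measurements.

## 6 Smoothed CVaR

For $\mu\in(0,1)$, the smoothed CVaR of Jin et al. (2021) has conjugate $\varphi_s^*(t)=\mu^{-1}\log(1-\mu+\mu e^t)$. The dual of its constrained version has integrand

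$$f=\lambda\varphi_s^*\big((\ell-\eta)/\lambda\big)+\lambda\rho+\eta.$$

**Corollary 1.** *For this objective, (3) can be achieved in expectation with $\tilde{\mathcal O}(\epsilon^{-7/2})$ oracle calls.*

The proof is in Appendix E.

## 7 Conclusion

We lowered the complexity of non-convex constrained Cressie–Read DRO for every $k\in(1,2]$. The new bound is optimal up to logarithms for $k=2$ and for all $k\in(1,3/2]$. For $3/2<k<2$, our upper and lower exponents differ by at most $1/4$, and we have not determined the optimal one. We also did not optimize the dependence on $k,\rho,B,G,L$.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** For $w\ge0$, let

$$\Phi(w)=\min_{\lambda\ge\lambda_0}\{w^p\lambda^{1-p}/p+\omega^k\lambda/k\}.$$

The minimizer is $\lambda(w)=\max\{\lambda_0,\omega^{-k/p}w\}$. The derivative $\Phi'(w)=(w/\lambda(w))^{p-1}$ is nondecreasing and lies in $[0,\omega]$. Young's inequality gives $\Phi(w)\ge\omega w$.

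The value $\Psi_0(x)$ is the infimum of $\eta+\Phi(W(\eta))$. This function equals $B+\epsilon/4$ at $\eta=B$, increases beyond $B$, and is at least $(\omega-1)|\eta|$ for $\eta<0$. Its minimum is therefore attained in $I=[-(B+1)/(\omega-1),B]$.

Let $\hat W$ be the empirical version of $W$ from $n$ samples. For $\eta\in I$, the variable $(\ell-\eta)_+^p$ is bounded by $C$ and has variance at most $CW^p$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|\hat W^p-W^p|\le C\big(W^{p/2}\sqrt{t/n}+t/n\big).$$

This implies $|\hat W-W|^{p/2}\le|\hat W^{p/2}-W^{p/2}|\le C\sqrt{t/n}$. Both $W$ and $\hat W$ are 1-Lipschitz in $\eta$. For the stated $n$, a union bound over a grid gives $\sup_I|\hat W-W|\le\delta':=\delta/(4\omega)$ with probability at least $1-\beta$.

Use ternary search to minimize the convex Lipschitz function $\eta+\Phi(\hat W(\eta)+\delta')$ over $I$ to accuracy $\delta/2$. Return the resulting $\eta$, its value $\hat\Psi$, and $\lambda=\lambda(\hat W(\eta)+\delta')$. Since $W\le\hat W+\delta'\le W+2\delta'$, we have $\mathbb Eu^p\le\omega^k$ and

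$$F(x;z)\le\hat\Psi\le\Psi_0(x)+2\omega\delta'+\delta/2=\Psi_0(x)+\delta.\qquad\blacksquare$$

**Proof of Lemma 2.** Take $\eta'=\eta\mp\theta\lambda$. Taylor's formula for $t\mapsto t_+^p/p$ gives

$$-\theta^2\le\frac{F(x;\lambda,\eta')-F(x;z)}\lambda\le\pm\theta(\mathbb Eu^{p-1}-1)+\frac{p-1}2\theta^2\,\mathbb E(u+1)^{p-2}.$$

The last expectation is bounded in terms of $M$ and $p$. Divide by $\theta$. $\blacksquare$

**Proof of Lemma 3.** Hölder's inequality gives $\mathbb Eu_x^{p-1}\le\omega$.

(a) We have $|u_y-u_x|\le G\|y-x\|/\lambda\le G$. Hence

$$\|\nabla H(y)-\nabla H(x)\|\le\mathbb E\Big[\frac{(p-1)G^2}\lambda(u_x+G)^{p-2}+Lu_x^{p-1}\Big]\|y-x\|\le L_0\|y-x\|.$$

(b) For $a,b\ge0$,

$$\frac{b^p-a^p}p-a^{p-1}(b-a)=(p-1)(b-a)^2\int_0^1(1-t)(a+t(b-a))^{p-2}\,dt.$$

For $t\in[1/4,3/4]$ we have $a+t(b-a)\ge\max(a,b)/4$. So the right side is at least $c\max(a,b)^{p-2}(b-a)^2$. We also have

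$$\max(a,b)^{p/2-1}|b-a|\le|b^{p/2}-a^{p/2}|\le\tfrac p2\max(a,b)^{p/2-1}|b-a|.\tag{5}$$

Take $a=u_x$ and $b=u_y$. Whenever $u_x>0$, we have $\lambda(u_y-u_x)\ge\ell(y;S)-\ell(x;S)$. Therefore

$$c\lambda\,\mathbb E(u_y^{p/2}-u_x^{p/2})^2\le H(y)-H(x)-\mathbb E\big[u_x^{p-1}(\ell(y;S)-\ell(x;S))\big].$$

To finish, use $\ell(y;S)-\ell(x;S)\ge\langle\nabla\ell(x;S),y-x\rangle-\frac L2\|y-x\|^2$. $\blacksquare$

## Appendix B. Proof of Lemma 4

**Descent.** Suppose $\mathbb Eu_{x_t}^p\le\omega^k$. Since $\|v_t\|>\epsilon/4$, the step has length at most $4\alpha/\epsilon\le\lambda_0$, and

$$|\langle\nabla H(x_t),x_{t+1}-x_t\rangle+\alpha|\le\alpha/4.$$

By Lemma 3(a), the Taylor remainder has absolute value at most $\frac{L_0}2(4\alpha/\epsilon)^2=\alpha/4$. So the decrease lies in $[\alpha/2,3\alpha/2]$, and the moment bound passes to $x_{t+1}$. Induction proves the first claim.

**Movement of the weights.** Let $m=b-a$ and $r=4m\alpha/\epsilon$, so that $r\le Cm\epsilon^2\le C$. Choose $i\in\{a,\dots,b-1\}$ minimizing $\|v_i\|$. The path from $x_a$ to $x_b$ has length at most $m\alpha/\|v_i\|\le r$. Also $\|\nabla H(x_i)\|\le\frac54\|v_i\|$.

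For $y\in\{x_a,x_b\}$, Lemma 3(b) at $x_i$ gives

$$c\lambda\,\mathbb E(u_y^{p/2}-u_{x_i}^{p/2})^2\le\tfrac32m\alpha+\tfrac54m\alpha+Cr^2\le C(\epsilon r+r^2).$$

By the triangle inequality and the moment bounds at $x_a$ and $x_b$,

$$\mathbb E(u_{x_a}^{p/2}-u_{x_b}^{p/2})^2\le C\min\{1,\ r+r^2/\epsilon\}\le Cr\epsilon^{-1/2}.\tag{6}$$

**Second moment.** Let $\bar u=\max(u_{x_a},u_{x_b})$ and $\Delta=|u_{x_a}-u_{x_b}|$. Then $\bar u\le C/\epsilon$, $\mathbb E\bar u^p\le2\omega^k$ and $\Delta\le\min\{\bar u,Cr/\epsilon\}$. The squared norm of the gradient increment is at most

$$C\bar u^{2p-4}\Delta^2+Cr^2\bar u^{2p-2}.$$

The second term has expectation at most $Cr\epsilon^{2-p}$. We split the first at $\bar u=\epsilon^{-1/2}$. Below this level, (5) and (6) give

$$\mathbb E[\bar u^{2p-4}\Delta^2;\ \bar u\le\epsilon^{-1/2}]\le\epsilon^{-(p-2)/2}\,\mathbb E[\bar u^{p-2}\Delta^2]\le Cr\epsilon^{-(p-1)/2}.$$

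Above it, use $\Delta^2\le C\bar ur/\epsilon$ and $\bar u^{p-3}\le C\max\{\epsilon^{(3-p)/2},\epsilon^{3-p}\}$ to get

$$\mathbb E[\bar u^{2p-4}\Delta^2;\ \bar u>\epsilon^{-1/2}]\le Cr\max\{\epsilon^{-(p-1)/2},\epsilon^{2-p}\}\,\mathbb E\bar u^p.$$

The total is at most $Cr\epsilon^{-\nu}\le Cm\epsilon^{2-\nu}$. Finally,

$$\mathbb E\|\nabla_xf(x_0;z;S)\|^2\le G^2\,\mathbb Eu_{x_0}^{2p-2}\le C\epsilon^{2-p}\le CT\epsilon^{2-\nu}.\qquad\blacksquare$$

## Appendix C. Proof of Theorem 1

**Accuracy of the estimates.** Suppose each of $K$ independent group means has mean squared error at most $s^2$. By Chebyshev's and Hoeffding's inequalities, more than half lie within $2s$ of the true mean, with probability at least $1-e^{-K/8}$. The selected ball then has radius at most $4s$ and contains one of these means. Its center has error at most $6s$.

Condition on the past, and assume all earlier estimates and DUAL calls succeeded. By Lemma 4 and the choice of batch sizes, the next median of means has error at most $\epsilon/(16(2+\log_2T))$, except with probability $c\beta\epsilon^3$. Each $v_t$ is a sum of at most $2+\log_2T$ estimates, whose targets telescope to $\nabla H(x_t)$. Hence $\|v_t-\nabla H(x_t)\|\le\epsilon/16$, which continues the induction.

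There are $\mathcal O(\epsilon^{-3})$ estimates and DUAL calls. All succeed with probability at least $1-\beta$, and we work on this event.

**Termination.** Initially $\hat\Psi<B+1$, and always $\hat\Psi\ge0$. A phase without output lowers $\hat\Psi$ by at least $\delta$. So some phase outputs a pair $(x',z)$.

**Gradient.** If that phase had taken all $T$ steps, we would have

$$\hat\Psi'\le F(x';z)+\delta\le F(x;z)-T\alpha/2+\delta\le\hat\Psi-\delta,$$

contrary to the output test. So the loop ended with $\|v_t\|\le\epsilon/4$, and $\|\nabla_xF(x';z)\|\le5\epsilon/16$.

**Gap and total weight.** Descent and the output test give

$$F(x';z)\le F(x;z)\le\hat\Psi<\hat\Psi'+\delta\le\Psi_0(x')+2\delta.$$

By (4), the gap is at most $\epsilon/4+2\delta\le\epsilon/2$. Lemma 2 applies with $M=\omega^k$ and $\theta^2=2\delta/\lambda_0$. It gives $|\mathbb Eu^{p-1}-1|\le1/2$ when the constant $\delta/\lambda_0$ is small enough.

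**Cost.** Since $\sum_{t<T}m_t\le T(2+\log_2T)$, the inner loop makes at most $C\Lambda^4\epsilon^{-2-\nu}$ calls. This also bounds the cost of DUAL, because $p\le2+\nu$. There are $\mathcal O(1/\epsilon)$ phases, and $3+\nu=\max\{p+1,(p+5)/2\}$.

**Expectation.** Every possible output has $z\in[\lambda_0,C]\times[-C,B]$. Its gradient norm and gap are therefore at most $C\epsilon^{1-p}$. With $\beta=c\epsilon^p$, the failure event contributes at most $\epsilon/2$ to each expectation. $\blacksquare$

## Appendix D. Proof of Theorem 2

Symbols introduced here are local to this appendix. Let $\tau\to0$, $\Lambda=\log(1/\tau)$ and $\epsilon'=\tau/\Lambda^2$.

We construct two random instances whose losses have magnitude, Lipschitz constant and smoothness constant $\mathcal O(\Lambda^2)$. Finding an $\epsilon'$-stationary pair will require $\Omega(\tau^{-p-1})$ calls for the first and $\Omega(\tau^{-7/2}\Lambda^{-2})$ for the second.

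This suffices. Multiply the loss by $c/\Lambda^2$ and add $B/2$, so that the assumptions hold. After the corresponding change of $z$, both quantities in (3) are multiplied by $c/\Lambda^2$. The theorem follows with $\epsilon=c\tau/\Lambda^4$.

### D.1 Building Blocks

Let $m$ be the least odd integer with $m\ge\Lambda^2$. For $s\in\mathbb R^m$, let $M(s)$ be the expected median of the entries of $s+\xi$, where $\xi$ is uniform on $[-0.1,0.1]^m$. For $\theta\in[0,2\pi)^m$, define $Y_\theta(q)=M(\sin(q-\theta))$, with the sine applied entrywise.

**Lemma 5.** *The function $Y_\theta$ is bounded by $1.1$, is 1-Lipschitz and is $C\Lambda$-smooth. If $|Y_\theta(q)|\le0.5$, then $\|\nabla Y_\theta(q)\|\ge c/\Lambda$. For fixed $q$ and uniform $\theta$, $\Pr(|Y_\theta(q)|\ge0.3)\le2e^{-cm}$.*

*Proof.* The derivative $\partial_jM(s)$ is the probability that entry $j$ of $s+\xi$ is the median. So $\nabla M$ is a probability vector. The laws of $s+\xi$ and $s'+\xi$ are within $5\|s-s'\|_1$ in total variation, so $M$ is $10\sqrt m$-smooth. Also $|M(s)-\operatorname{med}(s)|\le0.1$. The first sentence follows.

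If $|M(s)|\le0.5$ and $\partial_jM(s)>0$, then $|s_j|\le|\operatorname{med}(s)|+0.2\le0.8$. The corresponding cosine has magnitude at least $0.6$, so $\|\nabla Y_\theta\|\ge0.6/\sqrt m$.

Finally, $|Y_\theta(q)|\ge0.3$ requires half of the sines to be at least $0.2$, or half to be at most $-0.2$. Hoeffding's inequality gives the last claim. $\blacksquare$

Draw $\theta_1,\dots,\theta_T$ independently and uniformly, and set $y_t=Y_{\theta_t}(q_t)$ for $q_t\in\mathbb R^m$. Fix two smooth functions:

- $\Gamma:\mathbb R\to[0,1]$, with $\Gamma(y)=0$ for $|y|\le0.4$ and $\Gamma(y)=1$ for $|y|\ge0.5$;
- a nondecreasing $R$, with $R(y)=0$ for $|y|\le0.3$ and $R'(y)=1$ for $0.4\le|y|\le0.5$.

Define $A_t=(1-\Gamma(y_t))\prod_{j<t}\Gamma(y_j)$ and $A=(A_1,\dots,A_T)$.

**Lemma 6.** *We have $\sum_tA_t\le1$, and $\sum_t|\partial A_t/\partial y_j|\le C$ for each $j$. If functions $\phi_t$ are bounded by 1, 1-Lipschitz and $L'$-smooth, then $\sum_tA_t\phi_t$ is $C$-Lipschitz and $C(\Lambda+L')$-smooth. Here the variables are $q_1,\dots,q_T$ and any further arguments of the $\phi_t$.*

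*Proof.* Consider independent trials with success probabilities $\Gamma_j=\Gamma(y_j)$. Then $A_t$ is the probability that the first failure is trial $t$. For constants $|b_t|\le1$, let $\Sigma=\sum_tb_tA_t$, which is affine in each $\Gamma_j$.

Since $1-\Gamma$ is nonnegative with bounded second derivative, $\Gamma'^2\le C(1-\Gamma)$. For derivatives in $y$ and $i<j$, this gives

$$(\partial_j\Sigma)^2\le CA_j,\qquad|\partial_j^2\Sigma|\le C,\qquad(\partial_i\partial_j\Sigma)^2\le C(1-\Gamma_i)(1-\Gamma_j)\prod_{l<j,\ l\ne i}\Gamma_l.$$

Up to $C$, the last bound is the probability that the first two failures are $i$ and $j$. Summing shows that the gradient and Hessian of $\Sigma$ in $y$ have norm at most $C$. Choosing the $b_t$ as signs gives the bound on $\sum_t|\partial_jA_t|$.

By Lemma 5, $\Sigma$ is $C$-Lipschitz and $C\Lambda$-smooth in $q$, uniformly in $b$. Thus $A$ has these properties as a map into $\ell_1$. The product rule completes the proof. $\blacksquare$

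Let $\gamma=1/\lceil(2\omega)^p\rceil$. Each dataset consists of $1/\gamma$ copies of each of $n_0$ *base samples*. One copy carries the label $Z=1$ and the others carry $Z=0$. Thus $Z$ is Bernoulli$(\gamma)$ and independent of the base sample. This label controls all nearly optimal dual variables.

**Lemma 7.** *At a given $x$, suppose $\ell=\mu+\tau(Z+X)$, where $\mu$ is deterministic, $X$ is independent of $Z$, and $\|X\|_p=\mathcal O(1)$. If $\operatorname{gap}(x;z)=o(\tau)$, then*

$$\lambda=\Theta(\tau),\quad|\eta-\mu|=\mathcal O(\tau),\quad\mathbb Eu^p=\mathcal O(1),\quad\mathbb Eu^{p-1}=1+o(1).$$

*The constants depend only on $k,\rho$ and the bound on $\|X\|_p$. The variable $X$ may be unbounded, with $\Psi$ defined by (2).*

*Proof.* Write $W=W(\eta)$ and $a=W/\lambda$. By (2),

$$\operatorname{gap}\ge\lambda(a^p/p+\omega^k/k-\omega a)\ge W-C\lambda.$$

Given $Z=0$, the variable $\ell+\tau$ has the law of $\ell$ given $Z=1$. Splitting according to $Z$ therefore gives

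$$W(\eta-\tau)\le W+\tau\gamma^{1/p}+\gamma^{-1/p}W.$$

Also $\eta-\operatorname{gap}\le\Psi\le\eta-\tau+\omega W(\eta-\tau)$. Since $\omega\gamma^{1/p}\le1/2$, we obtain $\tau/2\le CW+\operatorname{gap}\le C\lambda+o(\tau)$. Hence $\lambda\ge c\tau$ and $\mathbb Eu^p=a^p\le C$. Lemma 2 gives $\mathbb Eu^{p-1}=1+o(1)$.

Young's inequality $u^p/p\ge u-1/k$ gives $F\ge\mathbb E\ell+(\omega^k-1)\lambda/k$. Evaluating (2) at $\mu$ gives $F\le\mu+C\tau$. Thus $\lambda\le C\tau$. Finally, $\mathbb E\ell-W\le\eta\le F$ bounds $\eta$. $\blacksquare$

### D.2 Instance I: Rare Samples

Let $T=\lceil1/\tau\rceil$ and $n_0=\lceil\tau^{-p}\rceil$. Draw $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,n_0\}$. For $x=(q_1,\dots,q_T)$ and base sample $i$, set

$$\ell=K\tau\sum_tR(y_t)+\tau Z+\sum_tA_t(2+y_t)\mathbf 1\{i=i_t\},$$

where $K$ is a large constant. Lemmas 5 and 6 give the required regularity.

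**Claim I.** *Every $\epsilon'$-stationary pair has $|y_t|>0.5$ for all $t$.*

*Proof.* By Minkowski's inequality, the last sum has $L^p$ norm at most $4\tau$. So Lemma 7 applies with $\mu=K\tau\sum_tR(y_t)$ and constants independent of $K$. Hölder's inequality gives $\pi_t:=\mathbb E[u^{p-1}\mathbf 1\{i=i_t\}]\le C\tau$. Viewing $F$ as a function of $y$,

$$\partial_{y_j}F=K\tau R'(y_j)\,\mathbb Eu^{p-1}+\sum_t\pi_t\,\partial_{y_j}[A_t(2+y_t)].$$

By Lemma 6, the sum is $\mathcal O(\tau)$. By Lemma 5, stationarity forces $\partial_{y_j}F=o(\tau)$ whenever $|y_j|\le0.5$. For large $K$, no $|y_j|$ can therefore lie in $[0.4,0.5]$.

Suppose $t$ is the first index with $|y_t|<0.4$. Near $y$, the vector $A$ is constant and equals the $t$-th basis vector. So $\partial_{y_t}F\ge\pi_t$. On base sample $i_t$ we have $\ell\ge\mu+1$, and hence $u\ge c/\tau$. This gives $\pi_t\ge c\tau^{1-p}/n_0\ge c\tau$, a contradiction. $\blacksquare$

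### D.3 Instance II: Hidden Covariances

Let $\sigma=\sqrt\tau$, $T=\lceil\sigma^{-3}\rceil$ and $D=\lceil\sigma^{-4}\rceil$. Write $x=\sigma\cdot(w,q_1,\dots,q_T)$ with $w\in\mathbb R^D$. Here $\nabla$ without a subscript refers to $(w,q)$.

Draw $v_1,\dots,v_T$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Define

$$\psi=\sigma\sin(w/\sigma),\qquad J=\operatorname{diag}(\cos(w/\sigma)),\qquad h_t(w)=h\big(\langle v_t,J\psi\rangle,\|J\psi\|^2\big).$$

The smooth function $h:\mathbb R^2\to[0,1]$ equals 1 on $[c_1,3C_1]\times[0,9C_1^2]$ and is supported in $[c_1/2,4C_1]\times[-1,16C_1^2]$. The constants $0<c_1\le C_1$ depend only on $k,\rho$ and are identified below.

Since $J\psi=\frac\sigma2\sin(2w/\sigma)$, each $h_t$ is $C$-Lipschitz and $C/\sigma$-smooth. Fix a constant $\kappa>0$ such that $1.1\kappa\|\nabla h_t\|\le c_1/2$ everywhere.

A base sample is a standard Gaussian vector $(a,g_0,\dots,g_T)$ with $a\in\mathbb R^D$. We draw $n_0=\lceil\tau^{-C}\rceil$ of them independently. Put $b_t=\langle a,v_t\rangle+g_t$ and $\ell=\tau(U+Z+X)$, where, for a large constant $K$,

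$$U=\sigma\Big[\sigma^2\sum_{j=1}^D\cos(w_j/\sigma)+K\sum_tR(y_t)+\kappa\sum_tA_th_ty_t\Big],$$

$$X=\sigma\langle a,\psi\rangle+\sum_tA_tb_t+\sqrt{3-2\|A\|^2}\;g_0.$$

Under the Gaussian law, $X$ is centered normal with variance

$$V=3+\sigma^2\|\psi\|^2+2\sigma\sum_tA_t\langle v_t,\psi\rangle+\sum_{s\ne t}A_sA_t\langle v_s,v_t\rangle.\tag{7}$$

Since $\sigma\|\psi\|\le2$, we have $V\le12$.

**A good event.** With probability $1-o(1)$, the following hold.

1. $|\langle v_s,v_t\rangle|\le\sigma$ for all $s\ne t$.
2. In every base sample, all coordinates and all $\langle a,v_t\rangle$ have magnitude at most $\Lambda$.
3. The empirical and Gaussian versions of $\mathbb E|X|^p$, $F$ and $\nabla_xF$ differ by at most $\epsilon'$, uniformly over all $x$, $\lambda\in[\tau^2,1]$ and $|\eta-\tau U|\le1$.

Items 1 and 2 follow from sub-Gaussian tails and a union bound.

For item 3 we use a standard bound (van der Vaart 1998, Example 19.7 and Corollary 19.35). Suppose a family of functions is indexed by a subset of the unit ball of $\mathbb R^r$. Suppose its values and its Lipschitz constants in the index are bounded by an envelope $E$. Then the expected uniform deviation of an $n_0$-sample mean is at most $C\|E\|_2\sqrt{r/n_0}$.

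Our loss is periodic in every coordinate of $x$. So the index set can be taken to have dimension and diameter polynomial in $1/\tau$. The envelopes are polynomial in $1/\tau$ and the norm of the Gaussian sample. Applying the bound coordinatewise proves item 3 when the exponent in $n_0$ is large enough.

**Regularity.** On the good event, Lemmas 5 and 6 give the following bounds in the variables $(w,q)$, each up to a factor $C\Lambda^2$.

| Term | Magnitude | Lipschitz | Smoothness |
|---|---|---|---|
| $\sigma\langle a,\psi\rangle$ | $\sigma^{-2}$ | $\sigma^{-1}$ | $1$ |
| $\sigma^3\sum_j\cos(w_j/\sigma)$ | $\sigma^{-1}$ | $1$ | $\sigma$ |
| $\sigma K\sum_tR(y_t)$ | $\sigma^{-2}$ | $\sigma^{-1/2}$ | $\sigma$ |
| Other terms of $U+Z+X$ | $1$ | $1$ | $1$ |

Passing to $\ell$ as a function of $x$ multiplies these columns by $\sigma^2$, $\sigma$ and $1$. All three constants of $\ell$ are thus $\mathcal O(\Lambda^2)$.

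**Claim II.** *On the good event, every $\epsilon'$-stationary pair has $|y_t|>0.5$ for all $t$.*

*Proof.* Under either law, Lemma 7 places all $\epsilon'$-minimizers of $F(x;\cdot)$ in the box of item 3. So the pair is $4\epsilon'$-stationary for the Gaussian law, which we use from now on.

The pair $(X,\nabla X)$ is jointly Gaussian, with $\mathbb E[X\nabla X]=\nabla V/2$. Gaussian integration by parts gives

$$\nabla_xF=\sigma\,\mathbb E[u^{p-1}]\,(\nabla U+\varrho\nabla V),\qquad\varrho=\frac{(p-1)\tau\,\mathbb E[u^{p-2};u>0]}{2\lambda\,\mathbb Eu^{p-1}}.$$

By Cauchy–Schwarz, $(\mathbb Eu^{p-1})^2\le\mathbb E[u^{p-2};u>0]\,\mathbb Eu^p$. Lemma 7 therefore gives $\varrho\in[c_1,C_1]$. These constants depend only on $k,\rho$, because Lemma 7 is uniform in $\mu=\tau U$. In particular, they do not depend on $h$, $\kappa$ or $K$. Stationarity now reads

$$\|\nabla U+\varrho\nabla V\|=\mathcal O(\sigma/\Lambda^2).\tag{8}$$

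The $w$-component of (8), divided by $\sigma$, gives

$$\psi=2\varrho J\Big(\sigma\psi+\sum_tA_tv_t\Big)+e,\qquad\|e\|\le c_1/2+o(1).\tag{9}$$

Hence $\|\psi\|\le3C_1$. By (7), item 1 and Lemma 6,

$$\partial_{y_j}(U+\varrho V)=\sigma KR'(y_j)+\mathcal O(\sigma),$$

where $\varrho$ is held fixed and the implied constant is independent of $K$. By (8) and Lemma 5, this derivative is $o(\sigma)$ whenever $|y_j|\le0.5$. For large $K$, no $|y_j|$ lies in $[0.4,0.5]$.

Suppose $t$ is the first index with $|y_t|<0.4$, so that $A$ is locally the $t$-th basis vector. We have $\|Jv_t\|^2=1-\|\psi\|^2/(\sigma^2D)=1-o(1)$. Taking the inner product of (9) with $Jv_t$ yields

$$\langle v_t,J\psi\rangle\ge2c_1-c_1/2-o(1)\ge c_1.$$

Since $\|J\psi\|\le3C_1$, it follows that $h_t(w)=1$. Then $\partial_{y_t}(U+\varrho V)=\sigma(KR'(y_t)+\kappa)\ge\kappa\sigma$, a contradiction. $\blacksquare$

### D.4 Counting Oracle Calls

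Let $n=\lfloor n_0/10\rfloor$ in Instance I. In Instance II, let $n=\lfloor c_2D/\Lambda^2\rfloor$ for a small constant $c_2$.

Fix the algorithm's random bits, count its output as a final query, and suppose it makes at most $nT/2$ queries. We first work without conditioning on the good event. Set $y_0\equiv1$. Let $N_t$ be the index of the first query with $|y_t|\ge0.3$, or $\infty$ if there is none.

Call a query a *$t$-hit* if $|y_{t-1}|\ge0.3$ and:

- in Instance I, its base sample is $i_t$;
- in Instance II, $\langle v_t,J\psi\rangle\ge c_1/2$ and $\|J\psi\|\le4C_1$.

The *$t$-blind run* is the run on the loss obtained by replacing $y_t$ with 0 and, in Instance I, deleting the summand containing $i_t$. Near a query that has $|y_t|<0.3$ and is not a $t$-hit, this loss coincides with the true one.

In the $t$-blind run, consider the $n$ consecutive queries starting from the first with $|y_{t-1}|\ge0.3$. Let $E_t$ be the event that one of them is a $t$-hit. We show that $\Pr(E_t)\le0.1$.

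*Instance I.* The blind run is independent of $i_t$, so $\Pr(E_t)\le n/n_0\le0.1$.

*Instance II.* The blind run depends on $v_t$ only through the values $b_t$. It reads none of them before the $n$ queries, because $A_t$ vanishes near all earlier queries. It reads at most $n$ of them during these queries.

Consider the reference law in which $b_t=g_t$. Under it, the queries are independent of $v_t$. Hoeffding's inequality then bounds the probability of $E_t$ by $ne^{-cD}$.

To compare the two laws, condition on everything except the noises $g_t$ of the base samples. Outside an event of probability $o(1)$, all shifts $\langle a,v_t\rangle$ have magnitude at most $\Lambda$. Each newly read value is a unit-variance Gaussian with such a shift. The likelihood ratio of at most $n$ adaptively read values therefore has second moment at most $e^{n\Lambda^2}$ under the reference law. By Cauchy–Schwarz, for small $c_2$,

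$$\Pr(E_t)\le\big(ne^{-cD}e^{n\Lambda^2}\big)^{1/2}+o(1)=o(1).$$

**Conclusion.** The $t$-blind run is independent of $\theta_t$. By Lemma 5, with probability at least $1-nT^2e^{-cm}=1-o(1)$, for every $t$ all queries of the $t$-blind run have true value $|y_t|<0.3$.

On this event, the true and $t$-blind runs make the same queries up to and including the first $t$-hit. Hence $N_t<\infty$ implies $N_t>N_{t-1}$. If in addition $E_t$ fails, then $N_t>N_{t-1}+n$.

So $N_T\le nT/2$ requires at least $T/2$ of the events $E_t$ to occur. By Markov's inequality, this has probability at most $0.2$. Conditioning on the good event changes probabilities by $o(1)$.

By Claims I and II, the output is $\epsilon'$-stationary with probability at most $0.2+o(1)\le1/4$. Finally, $nT=\Omega(\tau^{-p-1})$ in Instance I and $nT=\Omega(\tau^{-7/2}\Lambda^{-2})$ in Instance II. $\blacksquare$

## Appendix E. Proof of Corollary 1

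Constants may now depend on $\mu$. Take $\lambda_0=\epsilon/(4\rho)$, $\delta=\epsilon/8$ and $\nu=1/2$. The function $\varphi_s^*$ is convex, with $\varphi_s^*(0)=0$ and $(\varphi_s^*)'(0)=1$. Its derivative lies in $[0,1/\mu]$ and is $1/(4\mu)$-Lipschitz.

**Dual step.** The map $\lambda\mapsto\lambda\varphi_s^*(t/\lambda)$ is nonincreasing, so (4) holds. The sign of $\partial_\eta F$ shows that an optimal $\eta$ lies in $[0,B]$. Since $F\ge\mathbb E\ell+\lambda\rho$ and $F(x;\lambda_0,B)\le B+\lambda_0\rho$, we may also restrict to $\lambda\in[\lambda_0,\lambda_0+B/\rho]$.

On this box, $f$ is bounded by $C$ and is $C/\epsilon$-Lipschitz in $z$. By Hoeffding's inequality on a grid, $\tilde{\mathcal O}(\epsilon^{-2})$ samples estimate $F(x;\cdot)$ uniformly within $\delta/2$. Let DUAL return the empirical minimizer, and the empirical minimum plus $\delta/2$. Then $F(x;z)\le\hat\Psi\le\Psi_0(x)+\delta$.

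**Descent.** The function $H$ is globally $L_0$-smooth with $L_0=C/\epsilon$. Let $\zeta_x=(\varphi_s^*)'((\ell(x;S)-\eta)/\lambda)$. Convexity and smoothness give

$$\varphi_s^*(b)-\varphi_s^*(a)-(\varphi_s^*)'(a)(b-a)\ge2\mu\big((\varphi_s^*)'(b)-(\varphi_s^*)'(a)\big)^2.$$

So Lemma 3(b) holds with $\zeta$ in place of $u^{p/2}$ and $1/\mu$ in place of $\omega$. The proof of (6) then gives $\mathbb E(\zeta_{x_a}-\zeta_{x_b})^2\le Cr\epsilon^{-1/2}$. Since $\nabla_xf=\zeta\nabla\ell$ and $\zeta$ is bounded, Lemma 4 holds with $\nu=1/2$.

The gradient, gap and cost arguments of Appendix C now apply unchanged, and give $\tilde{\mathcal O}(\epsilon^{-7/2})$ calls. The gradient norm and gap are always at most $C$ on the box, so $\beta=c\epsilon$ gives the guarantee in expectation. $\blacksquare$
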